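\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\vl}{\underline{v}}
\newcommand{\rev}{\mathit{rev}}
\newcommand{\sur}{\mathit{sur}}
\newcommand{\loss}{\mathit{loss}}

\title{The Limits of Pricing with Time-Sensitive Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much of its buyers' time will a revenue-maximizing seller waste? We answer this question in the model of Liu, Shan and Wang, for an observer who knows the demand curve but not the buyers' positive costs per unit time, which may be arbitrarily correlated with their values. Fix any distribution of positive values with finite mean $W$ and best posted-price revenue $R$. We determine exactly which triples of revenue, buyer surplus and time loss arise from optimal pricing schemes. A triple with positive time loss arises if and only if the revenue is at least $R$, the surplus is non-negative, and the three sum to at most $W$. Each interior point of this tetrahedron is the unique optimal outcome of some market. In particular, the largest time loss is $W-R$ for every such distribution. The market attaining it is essentially unique: each buyer pays the positive part of her ironed virtual value in money, and the rest of her value in time.
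\end{abstract}

\section{Introduction}
Many discounts have to be earned. A shopper collects vouchers, stands in a queue or works through the rules of a promotion, and pays less in return. Liu, Shan and Wang~\cite{LSW} model this by a pricing function $p(t)$, the price charged to a buyer who spends time $t$. A buyer has a value $v$ and a cost per unit time (CPUT) $\theta$. She minimizes $p(t)+\theta t$, and buys if the minimum is at most $v$. The seller receives $p(t)$, while the \emph{time loss} $\theta t$ goes to nobody.

They show that with $k$ types the time loss of the optimal scheme is at most $k-1$ times its revenue, and that an instance with exponentially spread values approaches this ratio. This does not say what can happen with a given demand curve. A regulator may be able to estimate demand from ordinary sales, and still know little about how each customer values her time. Can large waste be ruled out if demand is well behaved, say linear? Can the buyers gain from the practice, and by how much?

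In this paper, we fix the distribution of $v$, let the joint distribution of $(\theta,v)$ vary, and let the seller respond optimally. We assume that values and CPUTs are positive and that the mean value $W$ is finite. No regularity is assumed. Let $R$ be the revenue of the best posted price. Our contributions are the following.
\begin{itemize}
\item We determine all attainable triples $(\rev,\sur,\loss)$ of revenue, buyer surplus and time loss (Theorem~\ref{thm:main}). Apart from the outcomes of optimal posted prices, they are exactly the solutions of
\[
\rev\ge R,\qquad \sur\ge0,\qquad \loss>0,\qquad \rev+\sur+\loss\le W .
\]
If the first and last inequalities are strict, the market can be chosen so that \emph{every} optimal scheme produces the given triple.

\item The largest ratio of time loss to revenue is therefore exactly $W/R-1$, for each value distribution separately (Corollary~\ref{cor:ratio}). It is $1$ for values uniform on $[0,1]$ and $e-1$ for exponential values. The constant $k-1$ of~\cite{LSW} is its supremum over distributions with $k$ values.

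\item We identify the most wasteful market (Theorem~\ref{thm:worst}). If the value is not constant, this market is unique up to the unit of time and the CPUTs of buyers with the highest possible value. Every buyer pays the positive part of her ironed virtual value and wastes the remainder of her value. The seller earns no more than with a posted price, even if lotteries are allowed.
\end{itemize}

The inequalities are easily seen to be necessary. The difficulty is to attain them, because the seller faces a two-dimensional screening problem, and mixing two markets does not in general mix their optimal outcomes. We construct a one-parameter family of schemes, each of which is optimal in two different markets with the given value distribution. In the first, buyers keep nothing. In the second, the seller earns only $R$. Markets with a common optimal scheme can be mixed, and these mixtures cover the face of the tetrahedron on which everybody buys. Adding impatient buyers with low values gives the rest.

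\subsection{Related Works}
The closest results are the bound on time loss in~\cite{LSW} and the theorem of Bergemann, Brooks and Morris~\cite{BBM}, from whom we take the form of our question. Their seller observes a signal about the value and posts a price for each signal. As the signal varies, the outcomes fill the triangle $\rev\ge R$, $\sur\ge0$, $\rev+\sur\le W$. Our seller observes nothing. Buyers sort themselves, at a cost that is the third coordinate of our outcome, and the triangle of~\cite{BBM} is the face $\loss=0$ of the closure of our set. Our second market adapts their idea of splitting a market into equal-revenue pieces.

\paragraph{Costly Screening.}
Price discrimination through search and time costs goes back at least to Salop~\cite{Salop} and Chiang and Spatt~\cite{CS}. Yang~\cite{Yang1,Yang2} gives conditions on correlation and on demand elasticities under which costly instruments are useless, or under which a given menu is optimal. Hartline and Roughgarden~\cite{HR} design mechanisms in which all payments are burnt. These works optimize for given preferences, whereas we ask for the range of optimal outcomes consistent with one demand curve. Our schemes use a reweighted form of Myerson's ironing~\cite{Myerson}.

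\paragraph{Limits of Price Discrimination.}
Haghpanah and Siegel~\cite{HS} show that the triangle can fail to be attainable when a multiproduct seller screens within segments. Bergemann, Heumann and Wang~\cite{BHW} characterize the consumer-optimal segmentation for a seller who screens by quality. In both papers preferences are fixed and the seller's information varies. We are not aware of an earlier characterization of the possible waste from screening for a given demand curve.

\section{Preliminaries}
A seller has an unlimited supply of identical items at zero cost. A \emph{market} is a distribution $F$ of types $(\theta,v)\in(0,\infty)^2$ of unit-demand buyers. We fix its value marginal $F_v$, assume $W=\E[v]<\infty$, and write
\[
D(r)=\Pr[v\ge r],\qquad R=\max_{r>0} rD(r).
\]
A maximizer is a \emph{monopoly price}. For $q\in(0,1]$ let $V(q)=\max\{r\ge0\mid D(r)\ge q\}$, so that $V(q)\ge r$ if and only if $D(r)\ge q$. The function $V$ is non-increasing and left-continuous, and $V(Q)$ has distribution $F_v$ when $Q$ is uniform on $(0,1)$. The \emph{revenue curve} $qV(q)$ has maximum $R$. It tends to $0$ as $q\to0$, because $W$ is finite. We put $\vl=V(1)\ge0$.

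A \emph{pricing function} is a non-increasing, lower semicontinuous function $p:[0,\infty)\to[0,\infty]$ that is finite somewhere. An infinite price means that the item is not offered that quickly; our constructions need this only for unbounded values. As in~\cite{LSW}, a buyer chooses the smallest minimizer $t$ of $p(t)+\theta t$, and buys if and only if $p(t)+\theta t\le v$. A buyer who does not buy spends neither money nor time.

The \emph{outcome} of $p$ is the triple $(\rev,\sur,\loss)$ of expectations of $p(t)$, $v-p(t)-\theta t$ and $\theta t$, where non-buyers contribute zero. A pricing function is \emph{optimal} in a market if it maximizes $\rev$. A triple is \emph{attainable} if it is the outcome of an optimal pricing function in some market with value marginal $F_v$.

\section{Characterizations of Pricing Schemes}
Liu, Shan and Wang describe a pricing function by its concave separation function $\ell_p(\theta)=\min_t\{p(t)+\theta t\}$. We use the same object measured in units of time. Call $w=1/\theta$ the \emph{patience} of a buyer, and put
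\[
S(w)=w\,\ell_p(1/w)=\min_t\{t+wp(t)\},\qquad C(w)=S(w)/w .
\]
Thus $C(w)$ is the buyer's total cost in money, and she buys if and only if $S(w)\le vw$. Throughout, $S'$ denotes the \emph{left} derivative. The first lemma restates their characterization in these coordinates.

\begin{lemma}\label{lem:scheme}
The functions $S$ that arise from pricing functions are exactly the non-negative concave functions on $(0,\infty)$. A buyer with patience $w$ who buys pays $S'(w)\le C(w)$. The function $S$ is non-decreasing and $C$ is non-increasing. If $C(w_1)=C(w_2)$ with $w_1<w_2$, then $C$ is constant on $(0,w_2]$.
\end{lemma}
\begin{proof}
A minimum of non-negative affine functions is non-negative and concave. For any non-negative concave $S$ on $(0,\infty)$, all tangents have non-negative slope and intercept. This gives $S'\le C$ and the two monotonicity claims. If $C=c$ on $[w_1,w_2]$, then $S(w)\le cw$ everywhere by concavity, so $C=c$ on $(0,w_2]$.

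The price at any best action of patience $w$ is a supergradient of $S$ at $w$, hence at most $S'(w)$. Take $w_n\uparrow w$ with best actions $t_n$. Then $p(t_n)\to S'(w)$ and $t_n\to t:=S(w)-wS'(w)$. By lower semicontinuity $t$ is a best action at $w$, with price $S'(w)$. It has the highest price among the best actions, and so the least time.

Conversely, given $S$, let $p(t)=\sup_{w>0}(S(w)-t)/w$. This is a pricing function, and $t+wp(t)\ge S(w)$ with equality at $t=S(w)-wS'(w)$.
\end{proof}

From now on a \emph{scheme} is a non-negative concave function on $(0,\infty)$. We define one scheme for each $a\ge0$. Let
\[
g_a(q)=\int_0^q e^{ax}\dd x,\qquad \epsilon_a=\frac{a}{1+a}\,\vl ,
\]
and set
\begin{equation}\label{eq:def}
T_a(y)=\max_{q\in[0,1]} g_a(q)\bigl(V(q)-y\bigr),\qquad
S_a(w)=\inf_{y\ge\epsilon_a}\{T_a(y)+yw\},
\end{equation}
where the term for $q=0$ is $0$. In words, the seller offers each price $y\ge\epsilon_a$ in exchange for time $T_a(y)$. The maximum exists by upper semicontinuity, and $T_a$ is non-negative, non-increasing and Lipschitz. We write $C_a(w)=S_a(w)/w$, and drop the index $a$ when it is fixed.

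Since $g(q)V(q)\to0$ as $q\to0$, we have $T(y)\to0$ as $y\to\infty$. Hence~\eqref{eq:def} gives
\begin{equation}\label{eq:basic}
S(0+)=0,\qquad S'\ge\epsilon,\qquad \lim_{w\to\infty}C(w)=\epsilon,\qquad C(g(q))\ge V(q)\quad(0<q\le1).
\end{equation}
Let $I=\{r>0\mid r\ge\vl,\ D(r)>0\}$. This interval contains $V(q)$ for all $q\in(0,1)$, and all its points exceed $\epsilon$. For $r\in I$ define
\[
\omega_a(r)=\max\{w\mid C_a(w)\ge r\}.
\]
By~\eqref{eq:basic} the maximum exists, and
\begin{equation}\label{eq:omega}
C(\omega(r))=r,\qquad \omega(r)\ge g(D(r)),\qquad \omega(V(q))\ge g(q)\ge q\quad(0<q<1).
\end{equation}
So a buyer with value $r$ and patience $\omega(r)$ lies on the separation function. By Lemma~\ref{lem:scheme}, $\omega$ is the inverse of the strictly decreasing part of $C$. It is therefore continuous and strictly decreasing.

The next lemma lets us move a buyer between the patience levels $g(q)$ and $\omega(V(q))$ without changing her price.

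\begin{lemma}\label{lem:iron}
For every $q\in(0,1)$, the function $S_a'$ is constant on $[g_a(q),\omega_a(V(q))]$.
\end{lemma}
\begin{proof}
Put $w=\omega(V(q))$ and $y=S'(g(q))$. We must show that $S'(w)\ge y$, and by~\eqref{eq:basic} we may assume $y>\epsilon$. Set $S(0)=0$. If $z\ge\epsilon$ and $x$ is a maximizer in $T(z)$, then
\[
S(g(x))\le T(z)+zg(x)=g(x)V(x)\le S(g(x)),
\]
where $g(0)V(0)$ means $0$. So the line with intercept $T(z)$ and slope $z$ touches $S$ at $g(x)$. In particular $S'\ge z$ on $(0,g(x)]$ and $S'\le z$ on $(g(x),\infty)$.

Take $z_n\uparrow y$ with $\epsilon<z_n<y$, and maximizers $x_n$ in $T(z_n)$. As $S'(g(q))>z_n$, we have $x_n\ge q$. By upper semicontinuity, a limit point $x\ge q$ is a maximizer in $T(y)$. If $w\le g(x)$, then $S'(w)\ge y$. If $w>g(x)$, then $C(w)=V(q)\ge V(x)=C(g(x))$. By Lemma~\ref{lem:scheme}, $S$ is then linear on $(0,w]$, and again $S'(w)=y$.
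\end{proof}

\section{Two Markets with the Same Optimal Scheme}
In this section we construct two markets with value marginal $F_v$ in which $S_a$ is optimal, and then follow their outcomes as $a$ varies.

In the first market, denoted by $M_a$, a buyer with value $v$ has patience $\omega_a(v)$. For a scheme $H$ with $H(0+)=0$, integrating the derivative of $e^{-aq}H(g_a(q))$ gives
\begin{equation}\label{eq:J}
J_a(H):=\int_0^1H'(g_a(q))\dd q=e^{-a}H(g_a(1))+\int_0^1ae^{-aq}H(g_a(q))\dd q .
\end{equation}
The right-hand side shows that $J_a$ is monotone in $H$. Let $\rho_a=J_a(S_a)$.

\begin{lemma}\label{lem:M}
The scheme $S_a$ is optimal in $M_a$, sells to everybody, and has outcome $(\rho_a,0,W-\rho_a)$. If $a>0$ and $\vl>0$, then every optimal scheme in $M_a$ coincides with $S_a$ on $(0,\omega_a(\vl)]$.
\end{lemma}
\begin{proof}
Write $w_q=\omega(V(q))$. Under $S$ the buyer at quantile $q$ has total cost $V(q)$, so she buys and has zero surplus. She pays $S'(w_q)=S'(g(q))$ by Lemma~\ref{lem:iron}. This gives the outcome.

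Let $\tilde S$ be any scheme, and let $H=\min\{S,\tilde S\}$. If the buyer at quantile $q$ buys under $\tilde S$, then $\tilde S(w_q)\le S(w_q)$. So $H\le\tilde S$ with equality at $w_q$, and the left derivatives satisfy $\tilde S'(w_q)\le H'(w_q)$. If she does not buy, she pays $0\le H'(w_q)$. Hence
\begin{equation}\label{eq:chain}
\rev(\tilde S)\le\int_0^1H'(w_q)\dd q\le\int_0^1H'(g(q))\dd q=J(H)\le J(S).
\end{equation}

Now let $a>0$ and $\vl>0$, so that $\epsilon>0$, and suppose that equality holds throughout~\eqref{eq:chain}. By~\eqref{eq:J}, $H=S$ on $(0,g(1)]$. For almost every $q$, the buyer at quantile $q$ pays
\[
H'(w_q)=H'(g(q))=S'(g(q))=S'(w_q)\ge\epsilon>0 .
\]
Fix such a $q$. On $[g(q),w_q]$ the functions $H$ and $S$ are affine with the same slope and the same initial value, so $\tilde S\ge H=S$ there. The buyer does buy, so $\tilde S(w_q)=S(w_q)$ and $\tilde S'(w_q)=S'(w_q)$. Since $\tilde S$ lies below its tangent at $w_q$, we get $\tilde S=S$ on $[g(q),w_q]$. The union of these intervals is dense in $(0,\omega(\vl)]$, because $w_q\to\omega(\vl)$ as $q\uparrow1$. Continuity finishes the proof.
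\end{proof}

For the second market we compare $F_v$ with a mixture of equal-revenue distributions. Let $G(u)=\Pr[1/v\le u]$, so that $G(u)=D(1/u)$ for $u>0$. Let $\hat G$ be the least concave majorant of $G$ on $[0,\infty)$. The first step below is Khinchine's classical representation of a monotone density as a mixture of uniform densities.

\begin{lemma}\label{lem:base}
There are independent random variables $U$ and $b$, with $U$ uniform on $(0,1)$ and $\E[b]=R$, such that $Q=\hat G(U/b)$ is uniform on $(0,1)$ and, almost surely:
\begin{itemize}
\item[(i)] $b\in I$, $\hat G(1/b)=D(b)$, and $\hat G$ is strictly increasing on $[0,1/b]$;
\item[(ii)] $b\le V(Q)\le b/U$;
\item[(iii)] $g_a(Q)\le U\omega_a(b)$ for every $a\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $G(u)\le\min\{Ru,1\}$, and $G(u)=Ru$ for some $u>0$. So $\hat G$ is a continuous distribution function with $\hat G(0)=0$ and slope $R$ at $0$. Let $\nu$ be the measure on $(0,\infty)$ for which $\nu((u,\infty))$ is the right derivative of $\hat G$ at $u$. Then $\nu$ has mass $R$ and
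\[
\hat G(u)=\int\min\{u,y\}\,\nu(\mathrm{d}y).
\]
Letting $u\to\infty$ shows that $y\,\nu(\mathrm{d}y)$ is a probability measure. Draw $Y$ from it, independently of $U$, and put $b=1/Y$. Then $\E[b]=R$, and $UY$ has distribution function $\hat G$. So $Q$ is uniform.

(i) Almost surely $Y$ lies in the support of $\nu$, and then $\hat G$ is strictly increasing on $[0,Y]$. Since $G$ is upper semicontinuous, $\hat G$ is affine near any point where $\hat G>G$; otherwise a short chord would give a smaller concave majorant. Hence $D(b)=G(Y)=\hat G(Y)>0$. If $b<\vl$, then $\hat G$ would equal $1$ on $[1/\vl,Y]$, which is impossible. So $b\in I$.

(ii) Write $v=V(Q)$. From $Q\le\hat G(Y)=D(b)$ we get $v\ge b$. From $\hat G(1/v)\ge D(v)\ge Q=\hat G(UY)$ and (i) we get $1/v\ge UY$.

(iii) Let $s=S(\omega(b))=b\,\omega(b)$, and let $\Gamma$ be the inverse of $g$ on $[0,\infty)$, which is concave. If $r\ge b$ and $D(r)>0$, then~\eqref{eq:omega} gives
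\[
g(D(r))\le\omega(r)=S(\omega(r))/r\le s/r .
\]
Therefore $G(u)\le\Gamma(su)$ on $[0,Y]$. Consider the function equal to $\min\{\hat G(u),\Gamma(su)\}$ on $[0,Y]$ and to $\hat G(u)$ on $[Y,\infty)$. The two pieces agree at $Y$, since $\hat G(Y)=G(Y)$. The left slope at $Y$ is at least that of $\hat G$, so this function is a concave majorant of $G$. By minimality, $\hat G(u)\le\Gamma(su)$ on $[0,Y]$. At $u=UY$ this reads $Q\le\Gamma(U\omega(b))$.
\end{proof}

The market $N_a$ is defined by
\[
v=V(Q),\qquad w=\max\{U\omega_a(b),\ \omega_a(v)\}.
\]
Its value marginal is $F_v$. We put $\sigma_a=\E\bigl[(v-C_a(U\omega_a(b)))^+\bigr]$.

\begin{lemma}\label{lem:N}
The scheme $S_a$ is optimal in $N_a$, sells to everybody, and has outcome $(R,\sigma_a,W-R-\sigma_a)$.
\end{lemma}
\begin{proof}
The total cost of a buyer is $C(w)=\min\{C(U\omega(b)),v\}$. So everybody buys and the surplus is $\sigma_a$. If $w\ne U\omega(b)$, then Lemma~\ref{lem:base}(iii) gives
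\[
g(Q)\le U\omega(b)<\omega(V(Q))=w .
\]
By Lemma~\ref{lem:iron}, the payment is therefore $S'(U\omega(b))$ in every case. Conditionally on $b$, its mean is $S(\omega(b))/\omega(b)=b$. Thus the revenue is $\E[b]=R$.

For optimality, let $s=b\,\omega(b)$ again. We claim that $vw\le s$. If $w=U\omega(b)$, this follows from $v\le b/U$. If $w=\omega(v)$, then $vw=S(\omega(v))\le S(\omega(b))=s$ because $v\ge b$. A buyer who buys under a scheme $\tilde S$ thus has $\tilde S(U\omega(b))\le\tilde S(w)\le s$, and she pays $\tilde S'(w)\le\tilde S'(U\omega(b))$. Conditionally on $b$, the mean payment is at most
\[
\frac1{\omega(b)}\int_0^{\omega(b)}\tilde S'(x)\,\I\{\tilde S(x)\le s\}\dd x\le\frac{s}{\omega(b)}=b,
\]
since $\tilde S$ is non-negative and non-decreasing. So no scheme earns more than $R$.
\end{proof}

As $a$ grows, the CPUTs spread out and sorting becomes cheap. The next lemma shows that the time loss then vanishes in both markets, to the benefit of the seller in $M_a$ and of the buyers in $N_a$.

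\begin{lemma}\label{lem:path}
The numbers $\rho_a$ and $\sigma_a$ are continuous in $a\in[0,\infty)$, and $\rho_0=R$. As $a\to\infty$, we have $\rho_a\to W$ and $\sigma_a\to W-R$.
\end{lemma}
\begin{proof}
For $a,c\ge0$ we have $g_a\le e^{|a-c|}g_c$ on $[0,1]$, and hence $T_a\le e^{|a-c|}T_c$. Replacing each $y\ge\epsilon_c$ by $\max\{y,\epsilon_a\}$ in~\eqref{eq:def} gives
\[
S_a(w)\le e^{|a-c|}S_c(w)+|\epsilon_a-\epsilon_c|\,w .
\]
The same holds with $a$ and $c$ exchanged. So $S_a\to S_c$ uniformly on bounded intervals as $a\to c$, and $\rho_a$ is continuous by~\eqref{eq:J}.

The variables $U,b,v$ do not depend on $a$; fix their values. If $v=b$, the integrand of $\sigma_a$ is zero for all $a$. If $v>b$, then $C_c$ takes a value above $b$, so it is strictly decreasing near $\omega_c(b)$. Hence $\omega_a(b)\to\omega_c(b)$, and the integrand is continuous at $c$. It is bounded by $v$, so $\sigma_a$ is continuous by dominated convergence.

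Next, $\rho_0=S_0(1)\le T_0(0)=R$, while $S_0(1)\ge S_0(q)\ge qV(q)$ for all $q\in(0,1]$. So $\rho_0=R$. By~\eqref{eq:basic} and~\eqref{eq:J},
\[
W\ge\rho_a\ge\int_0^1ae^{-aq}g_a(q)V(q)\dd q=\int_0^1(1-e^{-aq})V(q)\dd q\longrightarrow W .
\]

Finally, fix $U$, $b$ and any $y>b$. Lemma~\ref{lem:base}(i) gives $D(y)\le\hat G(1/y)<D(b)$. Only quantiles $q\le D(y)$ give positive terms in $T_a(y)$, and $g_a(q)\le qe^{aq}$. So $T_a(y)\le Re^{aD(y)}$, and
\[
b\le C_a(U\omega_a(b))\le y+\frac{T_a(y)}{U\omega_a(b)}\le y+\frac{Re^{aD(y)}}{U\,g_a(D(b))}\longrightarrow y .
\]
Thus $C_a(U\omega_a(b))\to b$ almost surely, and $\sigma_a\to\E[v-b]=W-R$.
\end{proof}

\section{Revenue, Surplus and Wasted Time}
We can now describe the attainable outcomes.

\begin{theorem}\label{thm:main}
Let $F_v$ be a distribution on $(0,\infty)$ with finite mean $W$ and best posted-price revenue $R$.
\begin{itemize}
\item[(a)] A triple $(\rho,\sigma,\lambda)$ with $\lambda>0$ is attainable if and only if $\rho\ge R$, $\sigma\ge0$ and $\rho+\sigma+\lambda\le W$.
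\item[(b)] If such a triple also satisfies $\rho>R$ and $\rho+\sigma+\lambda<W$, then there is a market with value marginal $F_v$ that has an optimal scheme and in which every optimal scheme has this outcome.
\item[(c)] The attainable triples with zero time loss are the triples $(R,\E[(v-r)^+],0)$, where $r$ is a monopoly price.
\end{itemize}
\end{theorem}
\begin{proof}
The conditions in (a) are necessary. The seller can post a monopoly price, buyers can abstain, and $\rev+\sur+\loss$ is the expected value of the items sold. We prove sufficiency and (b) in two steps.

\emph{Step 1: $\rho+\sigma+\lambda=W$.} For $\mu\in[0,1]$, the market $(1-\mu)M_a+\mu N_a$ has value marginal $F_v$. By Lemmas~\ref{lem:M} and~\ref{lem:N}, the scheme $S_a$ is optimal in it and sells to everybody. So it suffices to solve
\[
(1-\mu)\rho_a+\mu R=\rho,\qquad \mu\sigma_a=\sigma,
\]
where $0\le\sigma<W-\rho$. We use Lemma~\ref{lem:path} and the intermediate value theorem.

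Suppose $\rho=R$. If $\sigma\le\sigma_0$, take $a=0$ and $\mu$ with $\mu\sigma_0=\sigma$. Otherwise take $\mu=1$ and $a$ with $\sigma_a=\sigma$.

Suppose $\rho>R$. Let $a_0>0$ be the largest $a$ with $\rho_a=\rho$. For $a\ge a_0$ the first equation is solved by
\[
\mu_a=\frac{\rho_a-\rho}{\rho_a-R}\in[0,1).
\]
The product $\mu_a\sigma_a$ is continuous, vanishes at $a_0$, and tends to $W-\rho$. So it takes the value $\sigma$.

We record two properties of the resulting market.
\begin{itemize}
\item[(P1)] $\Pr[w\le x]\le x$ for all $x>0$. Indeed, in both $M_a$ and $N_a$ we have $w\ge\omega(V(Q))\ge Q$ for a uniform $Q$.
\item[(P2)] If $\rho>R$ and $\vl>0$, then all optimal schemes have the same outcome. Indeed, here $a>0$ and $\mu<1$, so an optimal scheme must be optimal in $M_a$. By Lemma~\ref{lem:M} it equals $S_a$ on $(0,\omega(\vl)]$, and this interval contains the patience of almost every buyer in both markets.
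\end{itemize}

\emph{Step 2: $W':=\rho+\sigma+\lambda<W$.} Choose $m\in(0,1)$ with $\int_0^mV(q)\dd q=W'$, and put $z=V(m)>0$. The value distribution with quantile function $q\mapsto V(mq)$ has mean $W'/m$, lowest value $z$, and best posted-price revenue at most $R/m$. Apply Step~1 to this distribution and the triple $(\rho,\sigma,\lambda)/m$. We obtain a market, whose members we call \emph{high} buyers, and an optimal scheme $S$ for it.

Since $W'>R\ge mz$, high buyers have values above $z$ with positive probability. By~\eqref{eq:omega} and monotonicity there is then a $\delta\in(0,1]$ with $C(\delta)>z$. Give the high buyers total mass $m$. Add \emph{low} buyers of total mass $1-m$, with values $V(q)$ for $q$ uniform on $(m,1)$, all with patience $\delta$. The combined market has value marginal $F_v$. No low buyer buys under $S$, so $S$ has outcome $(\rho,\sigma,\lambda)$.

Let $\tilde S$ be any scheme, and put $r=\tilde S(\delta)/\delta$. If $r>z$, no low buyer buys, and the revenue is at most $\rho$ by Step~1. Suppose that $r\le z$. By (P1) and Lemma~\ref{lem:scheme}, the average payment of a high buyer is at most
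\[
\int_0^1\tilde S'(x)\dd x\le\tilde S(1)\le\tilde S(\delta)/\delta=r,
\]
and all high buyers have $v\ge r$. A low buyer pays at most $r$, and pays only if $v\ge r$. So the revenue is at most $rD(r)\le R\le\rho$. Hence $S$ is optimal, which proves (a).

If $\rho>R$, every scheme with $r\le z$ is strictly worse than $S$. An optimal scheme then sells to no low buyer and is optimal for the high buyers. Property (P2) applies to them, because $z>0$ and $\rho/m>R/m$. This proves (b).

For (c), recall that $\theta>0$. If the time loss is zero, almost every purchase is made at $t=0$, and everybody with $v\ge p(0)$ buys. So the outcome is that of the posted price $p(0)$, which is a monopoly price by optimality. Conversely, if all buyers have the same patience $w$, a scheme earns at most $C(w)D(C(w))\le R$. Every monopoly price is then optimal.
\end{proof}

The theorem turns the worst-case bound of~\cite{LSW} into an exact formula for each demand curve.

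\begin{corollary}\label{cor:ratio}
For every distribution $F_v$ on $(0,\infty)$ with finite mean, the largest attainable time loss is $W-R$, and the largest attainable ratio $\loss/\rev$ is $W/R-1$. Both can be approached by markets in which all optimal schemes have the same outcome. The supremum of the ratio is $k-1$ over distributions with $k$ values, $\ln h$ over distributions on $[1,h]$, and $e-1$ over distributions with non-decreasing hazard rate.
\end{corollary}
\begin{proof}
If $W=R$, every optimal outcome is $(R,0,0)$. Otherwise, apply Theorem~\ref{thm:main} to $(R,0,W-R)$ and to $(R+\eta,0,W-R-2\eta)$ for small $\eta>0$.

The remaining claims follow from standard bounds on $W/R$. With $k$ values, each contributes at most $R$ to $W$. The values $1,x,\dots,x^{k-1}$ with $D(x^i)=x^{-i}$ give $W/R\to k$ as $x\to\infty$. On $[1,h]$ we have $R\ge1$ and $W=1+\int_1^hD(r)\dd r\le R(1+\ln h)$, with equality for $D(r)=1/r$. For a non-decreasing hazard rate, $W\le eR$~\cite{DRY}, with equality for exponential values.
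\end{proof}

\section{Wasted Time and Correlations}
We finally ask which relation between value and CPUT produces the largest waste. The answer is the market $M_0$. Its scheme is simple: the time $T_0(y)$ required for the price $y$ equals the monopoly profit of a seller with unit cost $y$. On $(0,1]$, the function $S_0$ is the least concave non-decreasing majorant of the revenue curve. Hence $S_0'(q)$ is the positive part of the ironed virtual value~\cite{Myerson} at quantile $q$.

A \emph{change of the unit of time} replaces $w$ by $\kappa w$ and $S$ by $\kappa S(\cdot/\kappa)$, for some $\kappa>0$. It leaves prices and outcomes unchanged. A \emph{lottery menu} is a set of options $(x,y,t)\in[0,1]\times[0,\infty)^2$, containing $(0,0,0)$, from which each buyer picks an option maximizing $xv-y-\theta t$ and pays $y$.

\begin{theorem}\label{thm:worst}
Let $F_v$ be a distribution on $(0,\infty)$ with finite mean that is not a point mass.
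\begin{itemize}
\item[(a)] In $M_0$ the CPUT is a strictly increasing function of the value. The scheme $S_0$ is optimal there, even among lottery menus. The buyer at quantile $q$ pays $S_0'(q)$ and has time loss $V(q)-S_0'(q)$, so the total time loss is $W-R$.
\item[(b)] Suppose that an optimal scheme $S$ has time loss $W-R$ in a market with value marginal $F_v$. Then, after a change of the unit of time, $S(w)=S_0(w)$ and $S'(w)=S_0'(w)$ for almost every buyer. Moreover, $w=\omega_0(v)$ for almost every buyer whose value is not the maximum of the support of $F_v$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Everything except the claim on lotteries follows from Lemmas~\ref{lem:iron}, \ref{lem:M} and~\ref{lem:path} and the strict monotonicity of $\omega_0$. Given a lottery menu, let $H(w)$ be the infimum of $(1-x)S_0(w)+t+yw$ over its options. Then $H$ is a scheme and $H\le S_0$. A buyer in $M_0$ has $vw=S_0(w)$, so her chosen option attains this infimum. Comparing left derivatives gives $y\le(1-x)S_0'(w)+y\le H'(w)$. The chain~\eqref{eq:chain} now bounds the revenue by $J_0(S_0)=R$.

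(b) The revenue must be $R$, the surplus must be zero, and almost everybody must buy. So $v=C(w)$ almost surely. Every scheme $\tilde S\le S$ also sells to almost everybody, and therefore
\begin{equation}\label{eq:down}
\E[\tilde S'(w)]\le\E[S'(w)]=R .
\end{equation}
Fix a monopoly price $r$. Let $q^*=D(r)$ and $w^*=\sup\{w\mid C(w)\ge r\}>0$.

We first show that $w^*$ is finite. Otherwise $S'\ge r$ everywhere, $v\ge r$ almost surely, and $R=r$. Choose $y>r$ with $D(y)>0$. The scheme $\min\{S(w),yw\}$ charges everybody at least $r$ and charges $y$ to those with $v\ge y$, contrary to~\eqref{eq:down}. We can thus choose the unit of time so that $w^*=q^*$. With $K(x)=\Pr[w\le x]$, we then have $S(q^*)=R$ and $K(q^*)=q^*$.

Replace $S$ on $(0,q^*]$ by the line $rw$. The buyers in this interval then pay $R$ in total, so by~\eqref{eq:down} the others pay zero almost surely. If $q^*<1$, take $x>q^*$ with $K(x)>q^*$, and replace the original $S$ by its chord on $[q^*,x]$. By~\eqref{eq:down} the chord has slope zero, so $S=R$ on $[q^*,\infty)$. If $q^*=1$, almost no buyer lies beyond $q^*$, and we may redefine $S$ to be $R$ there. We show that $S=S_0$.

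Suppose first that $S(w)=rw$ on $(0,q^*]$. Then $v\le r$ almost surely, so $T_0(r)=0$ and $S_0(w)\le\min\{rw,R\}=S(w)$. The reverse inequality follows from $S_0(q^*)\ge R$ and Lemma~\ref{lem:scheme}.

Otherwise $C(x)>r$ for all $x\in(0,q^*)$, by Lemma~\ref{lem:scheme}. Replace $S$ on $(0,q^*]$ by the broken line through $(0,0)$, $(x,S(x))$ and $(q^*,R)$. Its slopes satisfy $s_1>s_2\ge0$, and~\eqref{eq:down} gives
\[
s_1K(x)+s_2(q^*-K(x))\le R=s_1x+s_2(q^*-x).
\]
So $K(x)\le x$ on $(0,q^*]$. For $y>0$ let $k_y\in[0,q^*]$ be such that $S'(w)\ge y$ exactly when $w\le k_y$. Then
\[
R=\int_0^\infty K(k_y)\dd y\le\int_0^\infty k_y\dd y=R-S(0+).
\]
Hence $S(0+)=0$, and $K(k_y)=k_y$ for almost every $y$.

Put $\tilde T(y)=\sup_{w>0}\{S(w)-yw\}$ for $y\ge0$. For $0<q\le q^*$ let $x=\max\{w\mid C(w)\ge V(q)\}\le q^*$. Then $x\ge K(x)=D(V(q))\ge q$, so $S(q)\ge qV(q)$. For $q^*<q\le1$ the same inequality holds because $S(q)=R$. Thus $\tilde T\ge T_0$. Conversely, take $y>0$ with $K(k_y)=k_y$. If $k_y=0$, then $\tilde T(y)=0\le T_0(y)$. If $k_y>0$, then $D(C(k_y))\ge K(k_y)=k_y$, so $V(k_y)\ge C(k_y)$ and
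\[
\tilde T(y)=k_y\bigl(C(k_y)-y\bigr)\le T_0(y).
\]
Both functions are $1$-Lipschitz, so $\tilde T=T_0$. A scheme is the infimum of its tangents, and hence $S=S_0$.

Finally, $v=C_0(w)$ almost surely. If $v$ is not the maximum of the support, then $C_0$ takes a value above $v$. By Lemma~\ref{lem:scheme} it takes the value $v$ only once, so $w=\omega_0(v)$.
\end{proof}

If $F_v$ has no atoms and its revenue curve is concave, with monopoly price $r$, the most wasteful market is
\[
\theta=\begin{cases} v/R, & v\le r;\\ 1/D(v), & v\ge r.\end{cases}
\]
For example, let $v$ be uniform on $[0,1]$. Then $\theta=4v$ for $v\le1/2$ and $\theta=1/(1-v)$ for $v\ge1/2$, and
\[
p(t)=\max\{1-2\sqrt t,\ 0\}
\]
is optimal. A buyer with $v\ge1/2$ spends time $(1-v)^2$, pays $2v-1$ and wastes $1-v$. A buyer with $v<1/2$ spends time $1/4$, gets the item for free and wastes her whole value. The revenue and the time loss are both $1/4$. The posted price $1/2$ earns the same revenue, so in this market the seller is indifferent. By Theorem~\ref{thm:main}(b), there are also markets with uniform values in which every optimal scheme has a time loss as close to $1/4$ as we like.

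\section{Conclusion}
For positive values with finite mean and arbitrary positive CPUTs, we determined all outcomes of optimal pricing with time-sensitive buyers that are consistent with a given demand curve. Once any time is wasted, the demand curve restricts the outcome only through $R$ and $W$. The amount $W-R$ can be divided in any way among the seller, the buyers, lost sales and a positive time loss.

Our markets use the freedom to choose the distribution of the CPUT, which may be very dispersed. It would be interesting to find the attainable set when this marginal is also known, for instance from wage data. We also do not know whether the whole tetrahedron remains attainable when the seller may offer lotteries, although its most wasteful vertex does.

\end{document}
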